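# Inventory Control Across Related Products: Minimax Dynamic Regret via Layered Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who launches $M$ related products in turn and sells each over $H$ periods, with fixed ordering costs, lost sales and censored demand. Mao et al. (2020) solved this problem as a generic non-stationary Markov decision process. Their dynamic regret is $\widetilde O(S^{2/3}H\Delta^{1/3}T^{2/3})$, where $S$ is the number of stock levels, $\Delta$ is the variation of demand across products, and $T=MH$. We ask how much of the factor $S^{2/3}H$ is inherent to inventory control, and show that none of it is. The minimax dynamic regret is $\widetilde\Theta(\Delta^{1/3}T^{2/3}+\sqrt{HT})$, the same as for $H$ unrelated newsvendor problems with fully observed demand. Our algorithm runs in polynomial time, does not need to know $\Delta$, allows any nondecreasing ordering cost, and attains this rate for every $T$. It forgets data at several speeds at once. Algorithms that pool their data over a single restart window provably lose a factor of $H^{1/3}$ when $M$ is large.

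## 1. Introduction

A retailer who launches a new product usually has sales records of its predecessors. Mao et al. (2020, Section 9) modeled this situation as episodic reinforcement learning (RL). Each episode is the life cycle of one product. Demand may differ arbitrarily between the periods of a life cycle, while its total change from product to product is limited by a budget $\Delta$.

Their guarantee is inherited from a bound for general Markov decision processes (MDPs), applied with $S$ states and $S$ actions. Their lower bound shows that every general guarantee must carry a factor of at least $S^{2/3}H^{2/3}$. This leaves a question that, to our knowledge, has not been raised: *is tracking demand across products as hard as tracking an MDP?* Three features of the problem suggest that it might be.

- **Censoring with fixed costs.** The seller observes demand only up to her stock level. Fixed costs destroy convexity, so local experiments do not locate the best order.
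- **Long-lasting mistakes.** An unsold unit can stay on the shelf for $H$ periods. A change of size $\delta$ in one demand probability can therefore change the cost by order $H\delta$.
- **Conflicting time scales.** Many ordinary periods call for a long memory, because their estimation errors add up. One period in which mistakes last long calls for a short memory.

We show that together these features cost only logarithmic factors. Table 1 summarizes the comparison.

| Algorithm | Dynamic regret | Needs $\Delta$ | Comment |
|---|---|---|---|
| RestartQ-UCB (Mao et al. 2020) | $\widetilde O(S^{2/3}H\Delta^{1/3}T^{2/3})$ | yes | large $T$ |
| Double-Restart Q-UCB (Mao et al. 2020) | $\widetilde O(S^{2/3}H\Delta^{1/3}T^{2/3}+H^{3/4}T^{3/4})$ | no | large $T$ |
| Wei and Luo (2021) | $\widetilde O(S^{2/3}H^{5/3}\Delta^{1/3}T^{2/3})$ | no | as reported by Mao et al. |
| **Theorem 2** | $\widetilde O(\Delta^{1/3}T^{2/3}+\sqrt{HT})$ | no | all $T$ |
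| **Lower bound (Theorem 3)** | $\Omega(\Delta^{1/3}T^{2/3}+\sqrt{HT})$ | | even without censoring |

*Table 1. Dynamic regret for inventory control across products. The notation $\widetilde O$ hides powers of $\log(ST)$.*

**Main Contributions.**

1. We introduce Layered-Restart LCB, which attains the minimax rate when $\Delta$ is known. It splits the time a unit spends on the shelf into dyadic layers, and restarts the estimate of a layer more often the longer the layer is.
2. We obtain the same rate without knowledge of $\Delta$.
3. We prove a matching lower bound, and a larger one for algorithms that use a single window.

**Related Works.** The model is due to Mao et al. (2020), whose Theorem 7 is the closest earlier result. Cheung et al. (2020) study one product with drifting demand. Amiri et al. (2026) study piecewise stationary demand against base-stock benchmarks. Yuan et al. (2021) treat fixed costs and censoring under i.i.d. demand.

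Another line of work lets demand depend on the period but not on the episode. Gong and Simchi-Levi (2024) use the one-sided feedback of sales to remove the dependence on the numbers of states and actions. Han et al. (2026) give regret bounds under censoring that are optimal up to logarithms and higher-order terms. Xie et al. (2024) and Qin et al. (2026) prove horizon-free bounds for learning from offline samples. These results concern the case $\Delta=0$, whereas our focus is the price of drift.

We borrow four tools. The observable pseudo-cost is from Agrawal and Jia (2019). Charging a unit's entire holding cost when it is ordered is the marginal cost accounting of Levi et al. (2007). The random schedule in Section 5 follows Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Theorem 3 uses the block construction of Besbes et al. (2014). The new ingredients are the layered restarts and the two estimates that justify them, Lemmas 2 and 3.

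**Outline.** Section 2 sets up the model. Sections 3 and 4 give the algorithm and its analysis. Section 5 removes the knowledge of $\Delta$, and Section 6 contains the lower bounds. All proofs are in the appendices.

## 2. Preliminaries

**Model:** The storage capacity is $U=S-1\ge1$, and each episode starts with an empty shelf. In period $h$ of episode $m$, the seller raises her stock from $s_h$ to an integer level $y_h\in[s_h,U]$ and pays $C_h(y_h-s_h)$. The function $C_h$ is nondecreasing with $C_h(0)=0$. Mao et al. take $C_h(a)=f\mathbb 1\{a>0\}+ca$.

A nonnegative integer demand $X_h^m$ then arrives. The seller observes the sales $\min\{X_h^m,y_h\}$ and keeps $s_{h+1}=(y_h-X_h^m)^+$. She pays $q>0$ per unit kept and $p\ge0$ per lost sale. Stock left after period $H$ is discarded. The costs are known. The demands are independent, and their laws are unknown and fixed in advance.

Subtracting $pX_h^m$ from the cost does not affect the regret, and gives the observable *pseudo-cost*
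$$C_h(y_h-s_h)+q\,s_{h+1}-p\min\{X_h^m,y_h\}.$$
As in Mao et al., we scale it to a range of length at most one, by assuming $C_h(U)+(p+q)U\le1$.

**Dynamic Regret:** Let $V^{m,\pi}$ be the expected total pseudo-cost of policy $\pi$ in episode $m$, and let $V^{m,\star}=\min_\pi V^{m,\pi}$. The dynamic regret of $\pi^1,\dots,\pi^M$ is $\sum_m(V^{m,\pi^m}-V^{m,\star})$. Each term lies in $[0,H]$.

**Variation:** Write $F_h^m(j)=\mathbb P(X_h^m<j)$ for $j\in[U]$, and set
$$\Delta=\sum_{m<M}\sum_{h}\max_{j}\big|F_h^m(j)-F_h^{m+1}(j)\big|.$$
This is at most the budget of Mao et al., because the transition from level $U$ determines $\min\{X_h^m,U\}$. Also $\Delta\le T$. For a set $W$ of consecutive episodes, $v_h(W)$ denotes the part of this sum with period $h$ and $m,m+1\in W$. We put $v(W)=\sum_hv_h(W)$.

**Shelf Times:** Suppose that units are sold first-in, first-out. We call the unit in position $j$ after ordering in period $h$ the *unit $(h,j)$*. It pays a holding cost in exactly
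$$\tau_h(j)=\#\{t\in[h,H]:X_h+\dots+X_t<j\}$$
periods. This number does not depend on the policy, and the sales reveal it whenever $y_h\ge j$. Let $\mathbb P^m$ and $\mathbb E^m$ refer to episode $m$, and define
$$\theta=qU,\qquad \kappa_h^m(j)=\theta\,\mathbb E^m\tau_h(j),\qquad \ell=\lceil2/\theta\rceil,\qquad \iota=20\ln(2ST).$$
We call $\kappa^m_h(j)$ the *price* of the unit. Note that $2\le\theta\ell\le3$.

## 3. Algorithm: Layered-Restart LCB

The algorithm runs for an *epoch* of at most $K$ episodes, where $K\le M$ is a power of four. Let $B=\sqrt K$ and $\mathcal B=\{1,2,4,\dots,B\}$.

**Planning.** Take nondecreasing functions $F_h:[U]\to[0,1]$ and $\kappa_h:[U]\to[0,\infty)$. The *planning problem* $(F,\kappa)$ has no holding costs and instead charges each ordered unit its price divided by $U$. Its dynamic program is $V_{H+1}=0$ and
$$V_h(s)=\min_{s\le y\le U}\Big\{C_h(y-s)+\frac1U\sum_{j=s+1}^y\kappa_h(j)+G_h(y)\Big\},\tag{1}$$
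where $G_h(y)=\mathbb E[-p\min\{X,y\}+V_{h+1}((y-X)^+)]$ and $\mathbb P(X<j)=F_h(j)$. With $w_h(j)=p+V_h(j)-V_h(j-1)$, summation by parts gives
$$G_h(y)=-py+V_{h+1}(0)+\sum_{j=1}^yF_h(j)\,w_{h+1}(y-j+1).\tag{2}$$

**Layered estimates.** For each unit $(h,j)$ we track the statistics
$$Z_0=\mathbb 1\{X_h<j\},\qquad Z_b=\theta\sum_{\lfloor b/2\rfloor\ell<n\le b\ell}\mathbb 1\{\tau_h(j)\ge n\}\quad(b\in\mathcal B).$$
They lie in $[0,R_b]$, where $R_0=1$ and $R_b=3b$. The layers satisfy $\sum_{b\in\mathcal B}Z_b=\theta\min\{\tau_h(j),B\ell\}$.

For $b\in\mathcal B$, the epoch is cut into *$b$-windows* of $K/b$ episodes. The only $0$-window is the whole epoch. Let $N_b$ count the earlier episodes of the current $b$-window in which $y_h\ge j$, and let $\hat z_b$ be the average of $Z_b$ over them. The lower confidence bound is
$$L_b(h,j)=\Big(\big[\sqrt{\hat z_b}-3\sqrt{R_b\iota/N_b}\,\big]^+\Big)^2,$$
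with $L_b=0$ when $N_b=0$.

**Screening.** We call the $B$-windows *rounds*. Every window is a union of rounds. A round begins with $\lceil128\iota\rceil$ *probes*, which are episodes with $y_h=U$ in all periods. A round shorter than this consists only of probes.

For an interval $I\subseteq[H]$, let $\hat\mu(I,j)=\sum_{u\in I}\min\{X_u,j\}/j$, evaluated on the first probe. The unit $(h,j)$ is *permitted* during the round if it passes two tests:

- **(T1)** $\tau_h(j)<\ell$ in at least a quarter of the probes.
- **(T2)** $\hat\mu(I,j)\ge10\iota|I|/(B\ell)$ for every $I=[h,t]\subseteq[H]$ with $|I|\ge B\ell$.

If $(h,j)$ is permitted, then so is $(h,j')$ for every $j'\le j$.

> **Algorithm 1: Layered-Restart LCB with parameter $K$.** In each episode that is not a probe:
> 1. Set $\tilde F_h(j)=\max_{j'\le j}L_0(h,j')$.
> 2. Set $\tilde\kappa_h(j)=\min\{2,\ \max_{j'\le j}\sum_{b\in\mathcal B}L_b(h,j')\}$ if $(h,j)$ is permitted, and $\tilde\kappa_h(j)=2$ otherwise.
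> 3. Play an optimal policy of the planning problem $(\tilde F,\tilde\kappa)$.

An episode takes $\widetilde O(HS^2+H^2S)$ arithmetic operations.

## 4. Analysis

Let $K^\star$ be the largest power of four not exceeding $\min\{M,(T/\Delta)^{2/3}\}$.

**Theorem 1.** *There is a number $\Gamma=O(\iota^4)$, depending only on $\iota$, with the following property. On any sequence of at most $K$ episodes with variation $v$, the dynamic regret of Algorithm 1 is at most*
$$\Gamma\,(H\sqrt K+Kv)$$
*with probability at least $1-(2T)^{-4}$. Hence running it in consecutive epochs of length $K^\star$ gives expected dynamic regret $\widetilde O(T/\sqrt{K^\star})=\widetilde O(\Delta^{1/3}T^{2/3}+\sqrt{HT})$.*

The proof rests on three lemmas. The first says that once holding costs are prepaid, the value functions have range at most one. All long-run effects are then carried by the prices.

**Lemma 1.** *(a) The expected cost of any policy $\pi$ in the planning problem $(F^k,\kappa^k)$ is $V^{k,\pi}$.*

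*(b) In every planning problem, $0\le w_h(j)\le p$, and an optimal decision orders only units with $\kappa_h(j)\le1$.*

A change of demand in one period can move the prices of many earlier periods. The second lemma shows that a policy pays for it only once, because the shelf holds at most $U$ units. For $k\in W$, define
$$\omega^{k,\pi}(h,j)=\frac1U\,\mathbb P^{k,\pi}(s_h<j\le y_h),\qquad d^k_W(h,j)=\sum_{u=h}^H\mathbb P^k(\tau_h(j)\ge u-h)\,v_u(W).$$

**Lemma 2.** *For all $k,k'\in W$ and all $n$,*
$$\big|\mathbb P^k(\tau_h(j)\ge n)-\mathbb P^{k'}(\tau_h(j)\ge n)\big|\le d_W^k(h,j).$$
*Moreover, $\sum_{h,j}\omega^{k,\pi}(h,j)\,d_W^k(h,j)\le v(W)$ for every policy $\pi$.*

Layer $b$ is $b$ times more sensitive to drift than layer $1$, and its windows are $b$ times shorter. So every layer pays $O(Kv)$ for drift. In exchange, each unit pays $\widetilde O(b\sqrt K)$ per epoch to estimate layer $b$. The third lemma shows that only $\widetilde O(H/b)$ periods incur this cost.

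Let $\mu^k(I,j)=\sum_{u\in I}\mathbb E^k\min\{X_u,j\}/j$. An interval $I\subseteq[H]$ is a *$b$-drought* for $(k,j)$ if
$$|I|\ge b\ell\qquad\text{and}\qquad\mu^k(I,j)\le24\iota|I|/(b\ell).$$
The unit $(h,j)$ is *$b$-exposed* in episode $k$ if $\mathbb P^k(\tau_h(j)<\ell)\ge1/16$ and some $b$-drought starts at $h$. Such a unit has a fair chance of selling quickly, but may stay for a long time if it does not.

**Lemma 3.** *For all $k$, $j$ and $b\ge1$, the unit $(h,j)$ is $b$-exposed in episode $k$ for at most $768\,\iota H/b$ periods $h$.*

**Remark 1.** We use neither convexity nor the $(s,S)$ form of optimal policies. The theorem therefore also covers per-truck charges and incremental quantity discounts.

## 5. Unknown Variation Budgets

When $\Delta$ is unknown, we start with long epochs and shorten them once copies of Algorithm 1 with shorter epochs are seen to do better. A variation of $\delta$ can move the optimal cost by order $H\delta$, so a change in cost is poor evidence that the epochs are too long. We therefore compare copies only over the same stretch of episodes.

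Let $K_0$ be the largest power of four not exceeding $M$. Let $J$ be the number of lengths $n\in\{1,4,\dots,K_0\}$. Enlarge $\Gamma$ so that $\Gamma\ge\sqrt{2\iota}$, and put $\Lambda=2J\Gamma H$.

> **Algorithm 2: Audited Layered-Restart LCB.** Run *phases* $K=K_0,K_0/4,\dots,1$ until the episodes are used up. In phase $K$:
> 1. For each length $n\le K$, tile the remaining episodes by *$n$-blocks* of $n$ episodes, truncating the last. Make each $n$-block *active* independently with probability $\sqrt{n/K}$. An active $n$-block $W$ runs a fresh copy $A_W$ of Algorithm 1 with parameter $n$.
> 2. In each episode, draw a *label* $n$ uniformly from the $J$ lengths. If an active $n$-block contains the episode, its copy plays and receives the data. Otherwise, play the current policy of the $K$-block's copy and discard the data.
> 3. Let $\hat V(A,W)$ be $J$ times the total pseudo-cost of the episodes in $W$ whose data $A$ received. When an active $n$-block $W$ ends, raise a *flag* if the copy $A$ of some longer active block containing $W$ satisfies $\hat V(A,W)>\hat V(A_W,W)+4\Lambda\sqrt n$.
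> 4. End the phase once $Q_K=\lceil6J^2M/K\rceil$ flags have been raised.

**Theorem 2.** *For all $S$, $H$ and $M$, and without knowledge of $\Delta$, Algorithm 2 has expected dynamic regret $\widetilde O(\Delta^{1/3}T^{2/3}+\sqrt{HT})$.*

## 6. Lower Bounds

Both results of this section hold even if ordering is free and demand is fully observed.

**Theorem 3.** *For all $S\ge2$, $H$, $M$ and $0\le\Delta\le T$, every algorithm has expected dynamic regret $\Omega(\Delta^{1/3}T^{2/3}+\sqrt{HT})$ on some instance with variation at most $\Delta$. This remains true if variation is measured as in Mao et al.*

Call an algorithm *single-window* if it restarts every $K$ episodes, for some fixed $K\le M$, and chooses each policy by a possibly randomized rule that sees only the unordered collection of demand vectors observed since the last restart. Periodically restarted sample average approximation is an example.

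**Proposition 1.** *For $H\ge2$, every single-window algorithm has expected dynamic regret $\Omega(\min\{M,\ H^{1/3}\Delta^{1/3}T^{2/3}\})$ on some instance with variation at most $\Delta$.*

Thus, for fixed $H$ and $\Delta>0$ and large $M$, a single window loses a factor of $H^{1/3}$ up to logarithms, however it is tuned.

## 7. Concluding Remarks

We have determined the minimax dynamic regret of inventory control across related products up to logarithmic factors, which we have not optimized. Capacity, carry-over, censoring and fixed costs do not change the worst-case rate. The argument uses zero lead time, independence of demand across periods, and demand laws that do not react to the seller. We do not know whether the same rate holds without these assumptions.

## References

Agrawal S, Jia R (2019) Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *EC*.

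Amiri NH, Sinclair SR, Udenio M (2026) Non-stationary inventory control with lead times. arXiv:2602.05799.

Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Besbes O, Gur Y, Zeevi A (2014) Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Chen Y, Lee CW, Luo H, Wei CY (2019) A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*.

Cheung WC, Simchi-Levi D, Zhu R (2020) Non-stationary reinforcement learning: The blessing of (more) optimism. arXiv:1906.02922.

Gong XY, Simchi-Levi D (2024) Bandits atop reinforcement learning: Tackling online inventory models with cyclic demands. *Management Science*.

Han Y, Fan X, Zhang J, Zhou Z (2026) Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

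Levi R, Pál M, Roundy RO, Shmoys DB (2007) Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*.

Mao W, Zhang K, Zhu R, Simchi-Levi D, Başar T (2020) Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161.

Qin H, Simchi-Levi D, Zhu R (2026) Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

Xie Y, Ma W, Xin L (2024) VC theory for inventory policies. Preprint.

Yuan H, Luo Q, Shi C (2021) Marrying stochastic gradient descent with bandits: Learning algorithms for inventory systems with fixed costs. *Management Science*.

## Appendix A. Proofs of the Technical Lemmas

### A.1. Proof of Lemma 1

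(a) The total holding cost of an episode is $q\sum_h\sum_{s_h<j\le y_h}\tau_h(j)$. The event $\{s_h<j\le y_h\}$ is determined before $X_h,\dots,X_H$ are drawn, so it is independent of $\tau_h(j)$. Taking expectations proves the claim.

(b) We show by backward induction that the increments of $V_h$ lie in $[-p,0]$. Assume this for $V_{h+1}$. Raising the level from $y-1$ to $y$ changes the integrand of $G_h$ by $-p$ if $X\ge y$, and by an increment of $V_{h+1}$ otherwise. So the increments of $G_h$ lie in $[-p,0]$.

If $y$ is optimal at $s-1$, then choosing $\max\{y,s\}$ at $s$ shows that $V_h(s)\le V_h(s-1)$. If $y$ is optimal at $s$, choose $y-1$ at $s-1$. This orders the same quantity at prices that are no higher, so $V_h(s-1)\le V_h(s)+p$. The induction is complete.

Finally, if $y>s$ is optimal at $s$, comparison with $y-1$ gives $\kappa_h(y)/U\le p\le1/U$. The same bound holds for $j\le y$ by monotonicity. ∎

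### A.2. Proof of Lemma 2

We may assume $1\le n\le H-h+1$. Then $\{\tau_h(j)\ge n\}=\{X_h+\dots+X_{h+n-1}<j\}$.

Replace the law of $X_u$ in episode $k$ by its law in episode $k'$, one period at a time, from $u=h+n-1$ down to $u=h$. Given the other demands, the event has the form $\{X_u<j'\}$ with $j'\le U$. It is empty unless $X_h+\dots+X_{u-1}<j$, and these earlier demands still have their episode-$k$ laws. So the replacement changes the probability by at most $\mathbb P^k(\tau_h(j)\ge u-h)\,v_u(W)$. Summing over $u$ proves the first claim.

A unit ordered as $(h,j)$ is on the shelf just before the demand of period $u\ge h$ exactly when $\tau_h(j)\ge u-h$. By the independence used in A.1,
$$\sum_{h\le u}\sum_j\omega^{k,\pi}(h,j)\,\mathbb P^k(\tau_h(j)\ge u-h)=\frac{\mathbb E^{k,\pi}y_u}{U}\le1.\tag{3}$$
Multiplying by $v_u(W)$ and summing over $u$ proves the second claim. ∎

### A.3. Proof of Lemma 3

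Every finite family of intervals has a subfamily with the same union that covers each point at most twice: take a minimal subcover. Hence the union $D$ of all $b$-droughts satisfies $\mu^k(D,j)\le48\iota H/(b\ell)$.

Suppose $(h,j)$ is $b$-exposed. Then $I_h=[h,h+\ell-1]$ lies in $D$. On the event $\tau_h(j)<\ell$ we have $\sum_{u\in I_h}\min\{X_u,j\}\ge j$, so $\mu^k(I_h,j)\ge1/16$. Each period belongs to at most $\ell$ of the intervals $I_h$. The number of such $h$ is therefore at most $16\ell\,\mu^k(D,j)\le768\iota H/b$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Concentration

Let $\xi_i\in[0,1]$ be adapted, with conditional means $\bar\xi_i$. For $|\lambda|\le1$, the conditional mean of $e^{\lambda\xi_i}$ is at most $e^{(\lambda+\lambda^2)\bar\xi_i}$. Fix $\lambda\in(0,1]$. By Ville's inequality, with probability at least $1-2e^{-\iota}$, all partial sums satisfy
$$\Big|\sum(\xi_i-\bar\xi_i)\Big|\le\lambda\sum\bar\xi_i+\iota/\lambda.\tag{4}$$
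Let $\pi^k$ be the policy played in episode $k$, and let $\rho^k(h,j)=\mathbb P^{k,\pi^k}(y_h\ge j)$. We use four events.

**(E1)** For every statistic and every episode with $N_b\ge1$, we have $|\sqrt{\hat z_b}-\sqrt{\bar z}|\le3\sqrt\beta$. Here $\beta=R_b\iota/N_b$, and $\bar z$ is the average of the true means of $Z_b$ over the sampled episodes.

To obtain this, apply (4) to $\mathbb 1\{y_h\ge j\}Z_b/R_b$ with each $\lambda$ such that $1/\lambda\in\mathcal B$. The conditioning is on the history up to the choice of $y_h$, which is independent of $Z_b$. This gives $|\hat z_b-\bar z|\le\lambda\bar z+\beta/\lambda$. If $\bar z\le\beta$, then $\lambda=1$ gives the bound $2\beta$. Otherwise $1/B\le\sqrt{\beta/\bar z}<1$, and the largest admissible $\lambda\le\sqrt{\beta/\bar z}$ gives the bound $3\sqrt{\bar z\beta}$. Either bound implies (E1).

**(E2)** For every unit and every $b$-window $W$, we have $\sum_{k\in W}\rho^k/\max\{N_b,1\}\le6\iota$. This follows from (4) with $\lambda=1/2$, because $\sum_{k\in W}\mathbb 1\{y_h\ge j\}/\max\{N_b,1\}\le2+\ln K\le\iota$.

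**(E3)** Every fraction computed in (T1) is within $1/16$ of its mean. This follows from Hoeffding's inequality.

**(E4)** In every round, with first episode $k_0$, and for all $I$ and $j$,
$$\tfrac12\mu^{k_0}(I,j)-2\iota\le\hat\mu(I,j)\le\tfrac32\mu^{k_0}(I,j)+2\iota.$$
This is (4) with $\lambda=1/2$.

These events involve at most $6ST^2$ inequalities, each failing with probability at most $2e^{-\iota}$. They all hold with probability at least $1-(2T)^{-4}$, and we assume them from now on.

We also need a tail bound. Let $Y=\sum_{u=h}^t\min\{X_u,j\}/j$. The event $\tau_h(j)>t-h$ implies $Y<1$, and $\mathbb P(Y<1)\le e\,\mathbb Ee^{-Y}\le e^{1-\mathbb EY/2}$. Hence
$$\mu^k([h,t],j)\ge4\iota\quad\Longrightarrow\quad\mathbb P^k(\tau_h(j)>t-h)\le e^{-\iota}.\tag{5}$$

### B.2. Accuracy of the Estimates

For a unit $(h,j)$ and an episode $k$, write $z_b^k=\mathbb E^kZ_b$. Write $d_b^k=d_W^k(h,j)$, where $W$ is the current $b$-window. Put $e_b^k=12\sqrt\beta+36\beta$ with $\beta=R_b\iota/\max\{N_b,1\}$.

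By (E1), $\sqrt{L_b}\le\sqrt{\bar z}\le\sqrt{L_b}+6\sqrt\beta$. By Lemma 2, $|\bar z-z_b^k|\le3b\,d_b^k$ for $b\in\mathcal B$. Therefore
$$L_b\le z_b^k+3b\,d_b^k,\qquad\text{and}\qquad z_b^k-L_b\le e_b^k+3b\,d_b^k\ \text{ if }L_b\le1.\tag{6}$$
Both inequalities are trivial when $N_b=0$. For $b=0$ they hold with $3b\,d_b^k$ replaced by $v_h$, the variation of period $h$ over the epoch. Since $F_h^k$ is nondecreasing,
$$-v_h\le F_h^k(j)-\tilde F_h(j)\le e_0^k+v_h.\tag{7}$$

Every $b$-window satisfies $R_b|W|\le3K$, and $R_b\le3B$. So (E2) and the Cauchy–Schwarz inequality give, for every unit and window,
$$\sum_{k\in W}\rho^ke_b^k=O(\iota^2B).\tag{8}$$
By Lemma 2, for every $b\in\mathcal B$ and any policies $\sigma^k$,
$$\sum_k\sum_{h,j}\omega^{k,\sigma^k}(h,j)\,b\,d_b^k\le\sum_W\frac Kb\cdot b\,v(W)\le Kv.\tag{9}$$

### B.3. Regret Decomposition

There are at most $B$ rounds, so the probes contribute regret $O(\iota HB)$. Fix any other episode $k$, and let $\tilde V$ and $\tilde w$ solve the planning problem $(\tilde F,\tilde\kappa)$.

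Telescope $\tilde V_h(s_h)$ along a true trajectory of a policy $\pi$. By Lemma 1(a), (1) and (2),
$$V^{k,\pi}-\tilde V_1(0)\ge\sum_{h,j}\omega^{k,\pi}(h,j)\,(\kappa^k_h-\tilde\kappa_h)(j)+\sum_h\mathbb E^{k,\pi}\sum_{j\le y_h}(F_h^k-\tilde F_h)(j)\,\tilde w_{h+1}(y_h-j+1),$$
with equality for $\pi=\pi^k$.

Let $\pi^\star$ be an optimal policy of the planning problem $(F^k,\kappa^k)$. Subtract the inequality for $\pi^\star$ from the equality for $\pi^k$. Using $0\le\tilde w\le1/U$ and (7), we obtain
$$V^{k,\pi^k}-V^{k,\star}\le\underbrace{\frac1U\sum_{h,j}\rho^ke_0^k+2v}_{\rm(I)}+\underbrace{\sum_{h,j}\omega^{k,\pi^\star}(\tilde\kappa-\kappa^k)}_{\rm(II)}+\underbrace{\sum_{h,j}\omega^{k,\pi^k}(\kappa^k-\tilde\kappa)}_{\rm(III)}.$$
By (8), term (I) sums over the epoch to $O(\iota^2HB+Kv)$.

### B.4. Term (II)

Consider a unit that $\pi^\star$ may order. By Lemma 1(b), $\kappa_h^k(j)\le1$. Markov's inequality then gives $\mathbb P^k(\tau_h(j)<\ell)\ge1/2$. There are three cases.

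- *The unit is permitted.* Both $\kappa_h^k(j)$ and $d_b^k$ are nondecreasing in $j$, and $\sum_{b\in\mathcal B}z_b^k\le\kappa_h^k(j)$. So (6) gives $\tilde\kappa-\kappa^k\le\sum_{b\in\mathcal B}3b\,d_b^k$.
- *It is not permitted and $d_B^k\ge1/16$.* Then $\tilde\kappa-\kappa^k\le2\le32\,d_B^k$.
- *It is not permitted and $d_B^k<1/16$.* By Lemma 2, the event $\tau_h(j)<\ell$ has probability at least $7/16$ in every episode of the round. By (E3) the unit passes (T1), so it fails (T2) on some interval $I$. By (E4), $I$ is a $B$-drought in the first episode of the round. The unit is thus $B$-exposed in that episode.

Since $\omega\le1/U$, Lemma 3 bounds the contribution of the third case by $O(\iota H/B)$ per episode. By (9) and $|\mathcal B|\le\iota$, term (II) sums to $O(\iota HB+\iota Kv)$.

### B.5. Term (III)

Consider a unit that $\pi^k$ may order. By Lemma 1(b), $\tilde\kappa_h(j)\le1$. So the unit is permitted and $\sum_{b\in\mathcal B}L_b\le\tilde\kappa_h(j)\le1$. Consequently,
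$$\kappa_h^k(j)-\tilde\kappa_h(j)\le\sum_{b\in\mathcal B}(z_b^k-L_b)+\theta\sum_{t=h+B\ell}^H\mathbb P^k(\tau_h(j)>t-h).\tag{10}$$

**The layers.** For $b=1$, (6), (8) and (9) bound the total contribution by $O(\iota^2HB+Kv)$, since $\omega^{k,\pi^k}\le\rho^k/U$.

Now let $b\ge2$, and let $k_1$ be the first episode of the current $b$-window. We claim that
$$z_b^k-L_b\le48b\,d_b^k+3be^{-\iota}+e_b^k\,\mathbb 1\{(h,j)\text{ is }(b/2)\text{-exposed in episode }k_1\}.\tag{11}$$
If the indicator equals one, this follows from (6). If $d_b^k\ge1/16$, it follows from $z_b^k\le3b$. Suppose that neither holds.

By (T1) and (E3), some probe episode $k'$ of the current round has $\mathbb P^{k'}(\tau_h(j)<\ell)\ge3/16$. This episode lies in the current $b$-window. Applying Lemma 2 to the pairs $(k,k')$ and $(k,k_1)$ gives $\mathbb P^{k_1}(\tau_h(j)<\ell)\ge1/16$.

As the unit is not exposed, $I=[h,h+b\ell/2-1]$ is not a $(b/2)$-drought in episode $k_1$. If $I$ extends beyond $H$, then $Z_b=0$. Otherwise $\mu^{k_1}(I,j)>24\iota$, and (5) gives $z_b^{k_1}\le3be^{-\iota}$. In both cases Lemma 2 yields (11).

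We now sum (11) with the weights $\omega^{k,\pi^k}$. There are at most $b$ windows. For each window and each $j$, Lemma 3 allows $O(\iota H/b)$ exposed periods, and (8) applies to each of them. Together with (9), layer $b$ contributes $O(\iota^3HB+Kv)$. All layers together contribute $O(\iota^4HB+\iota Kv)$.

**The tail.** Let $W$ be the current round and $k_0$ its first episode. Call a period $t$ *unstable* if some interval $I$ ending at $t$ satisfies $\sum_{u\in I}v_u(W)>|I|/(B\ell)$. By the covering fact in A.3, there are at most $2B\ell\,v(W)$ unstable periods. By (3), each contributes at most $\theta$ to the weighted sum of the last term of (10).

Suppose $t$ is not unstable, and let $I=[h,t]$ and $x=|I|/(B\ell)\ge1$. By (T2) and (E4), $\mu^{k_0}(I,j)\ge5\iota x$. Since $\mathbb E\min\{X_u,j\}/j=1-\frac1j\sum_{i\le j}F_u(i)$, we have
$$\mu^k(I,j)\ge\mu^{k_0}(I,j)-\sum_{u\in I}v_u(W)\ge5\iota x-x\ge4\iota.$$
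So (5) applies. The tail therefore contributes at most $6B\,v(W)+H^2e^{-\iota}$ per episode. A round has at most $B$ episodes, so the total is at most $6Kv+1$.

Adding all terms gives regret $O(\iota^4H\sqrt K+\iota Kv)$. For the last claim of the theorem, sum over at most $2M/K^\star$ epochs and use $K^\star\Delta\le T/\sqrt{K^\star}$. The failure events add $O(1)$ in expectation. ∎

## Appendix C. Proof of Theorem 2

Fix a phase $K$ and condition on the history before it. Imagine that the phase never ends and that every block, active or not, runs its copy on the episodes with its label. These *virtual runs* depend only on the demands and labels. They are independent of the activation coins, and they agree with the real runs of active copies while the phase lasts.

Let $r(A,W)\ge0$ be the sum, over all episodes of $W$, of the regret of the policy that $A$ currently holds. With probability $1-O(T^{-2})$, every $n$-block $W$ and every copy $A$ whose block contains $W$ satisfy
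$$\Big|\hat V(A,W)-\sum_{m\in W}V^{m,\star}-r(A,W)\Big|\le\Lambda\sqrt n,\qquad r(A_W,W)\le\Lambda\Big(\sqrt n+\frac{n\,v(W)}H\Big).\tag{12}$$
The first bound is Azuma's inequality with increments of size at most $2JH$. For the second, Azuma's inequality shows that $r(A_W,W)$ exceeds $J$ times the regret of $A_W$ on its own episodes by at most $JH\sqrt{2n\iota}$. Given the labels, those episodes form a fixed sequence with variation at most $v(W)$, so Theorem 1 applies.

If (12) fails, we charge $T$ for all remaining episodes. Over all phases this adds $O(1)$ in expectation. From now on, condition on virtual runs that satisfy (12).

Every policy played is held by an active copy, so it suffices to bound the total of $r$ over active copies. Put $E_K=\Lambda M/\sqrt K$. For $n\le K^\star$ we have $n\Delta/H\le M/\sqrt n$. Hence, for each $n\le\min\{K,K^\star\}$, the active $n$-blocks contribute in expectation at most
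$$\sqrt{n/K}\cdot\Lambda\Big(\frac{2M}n\sqrt n+\frac M{\sqrt n}\Big)=3E_K.\tag{13}$$
Call a block *suspicious* if it would raise a flag were it active. This depends only on the virtual runs and on the coins of longer blocks.

**Phases with $K\le K^\star$.** By (13), the expected total of $r$ over all active copies is at most $3JE_K$.

By (12), a suspicious $n$-block $W$ has $r(A,W)\ge2\Lambda\sqrt n$ for some longer active copy $A$. Blocks of one length are disjoint, and a suspicious $n$-block is active with probability $\sqrt{n/K}$. The expected number of flags is therefore at most
$$J\cdot\frac{3JE_K}{2\Lambda\sqrt K}\le\frac{Q_K}4.$$
So the next phase is reached with probability at most $1/4$. Since $E_{K/4}=2E_K$, these phases cost at most $6JE_{K^\star}$ in total.

**Phases with $K>K^\star$.** The lengths $n\le K^\star$ are covered by (13). To handle longer copies, start from the $K^\star$-blocks. Recursively split into its sub-blocks of the next length every block of length greater than one that is suspicious or straddles the end of the phase. Discard all blocks that lie after the end. The resulting leaves partition the phase.

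On a leaf $W$ of length $n$, every active copy $A$ of length greater than $K^\star$ satisfies
$$r(A,W)\le\Lambda\big(7\sqrt n+n\,v(W)/H\big).$$
This is trivial for $n=1$. For $n>1$ it follows from (12), because $W$ is not suspicious. The terms $n\,v(W)/H$ sum to at most $M/\sqrt{K^\star}$.

It remains to sum $\sqrt n$ over the leaves. The initial blocks give at most $2M/\sqrt{K^\star}$, and splitting an $n$-block adds at most $\sqrt n$. At most one block of each length straddles the end, and these add at most $2\sqrt{K^\star}\le2M/\sqrt{K^\star}$.

Given the coins of longer blocks, the suspicious $n$-blocks form a fixed sequence. The phase ends no later than the end of the $Q_K$-th active one. So the expected number completed within the phase is at most $Q_K\sqrt{K/n}$. Over all lengths, they add at most $JQ_K\sqrt K\le7J^3M/\sqrt K$ in expectation.

Each length greater than $K^\star$ thus costs $O(J^3E_{K^\star})$ per phase. There are at most $J$ lengths and $J$ phases. The expected regret is $O(J^5E_{K^\star})=\widetilde O(T/\sqrt{K^\star})$. ∎

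## Appendix D. Proofs for Section 6

Throughout, $C_h=0$ and $p=q=1/(2U)$, and all demands lie in $\{0,U\}$.

### D.1. Proof of Theorem 3

Let $K=\min\{M,\lceil(T/\Delta)^{2/3}\rceil\}$ and $\epsilon=1/(8\sqrt K)$. In even periods the demand is $U$, which empties the shelf. In an odd period $h$ it is $U$ with probability $\frac12+\sigma_h\epsilon$. The signs $\sigma_h$ are independent and uniform, and are redrawn every $K$ episodes.

The expected pseudo-cost of level $y$ in an odd period is $-\sigma_h\epsilon y/U$. The regret there is $\epsilon(1-y/U)$ if $\sigma_h=1$, and $\epsilon y/U$ otherwise. Even periods contribute nonnegative regret.

The seller has seen fewer than $K$ samples that depend on the current sign. The Kullback–Leibler divergence between their laws under the two signs is at most $16K\epsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Each odd period therefore costs at least $\epsilon/4$ in expectation. The total is at least
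$$\epsilon T/8=\Omega(\Delta^{1/3}T^{2/3}+\sqrt{HT}),$$
and some fixed choice of signs attains this bound.

The variation is zero if $K=M$. Otherwise it is at most $2\epsilon HM/K\le\Delta/4$. On these instances the budget of Mao et al., which adds the reward variation to the $L^1$ variation of the transitions, is three times ours. ∎

### D.2. Proof of Proposition 1

Let $K$ be the restart period. First use the instance of D.1 with $\epsilon=1/(8\sqrt K)$ and signs that are never redrawn. Its variation is zero. The algorithm uses fewer than $K$ samples in each episode, so its expected regret is $\Omega(T/\sqrt K)$.

For the second instance, let $\epsilon=\min\{1,\Delta KH/(8M)\}$. The demand is zero in periods $2,\dots,H$. In period $1$ it is zero with probability $(1+\sigma\epsilon)/(H+1)$, and $U$ otherwise. Ordering $y$ units in period $1$ has expected total pseudo-cost $\sigma\epsilon y/(2U)$, and later orders only add cost.

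In each restart interval, draw a uniform sign $\sigma'$ and an independent uniform $i\in\{0,\dots,K-1\}$. Use $\sigma=-\sigma'$ in the first $i$ episodes and $\sigma=\sigma'$ afterwards. There are at most $4M/K$ sign changes, so the variation is at most $8\epsilon M/(KH)\le\Delta$.

Consider an episode with $k$ earlier observations in its interval. The event $i\le k$ has probability $(k+1)/K$. On this event, the number of earlier episodes with sign $+1$ is uniform on $\{0,\dots,k\}$, whatever the current sign is. The unordered data are then independent of the current sign, and the conditional expected regret is at least $\epsilon/4$.

Summing over at least $M/(2K)$ complete intervals gives expected regret at least $\epsilon M/16=\Omega(\min\{M,\Delta KH\})$. The proposition follows because
$$\max\{T/\sqrt K,\ \Delta KH\}\ge(H\Delta T^2)^{1/3}.\qquad∎$$
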